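\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{The fastest mean-square decay of hyperbolic PDE-ODE systems with small Markov jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n+1$ hyperbolic equations coupled with a controllable ODE. The PDE coefficients are constant in space and make jumps of size $\delta$, driven by a fixed finite Markov chain. We ask for the supremum $\zeta^*$ of the mean-square decay rates that non-anticipative boundary controls can achieve. Let $\mu$ be the nominal speed of the actuated wave, $\lambda$ the smallest nominal speed in the opposite direction, $T=1/\mu+1/\lambda$ and $L=\log(1/\delta)$. For distinct speeds, and under an explicit nondegeneracy condition on the reflections and the jumps, we prove that as $\delta\to0$
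\[
T\zeta^*=2L+3\log L+O(1)\ \text{ if }\mu<\lambda,\qquad
T\zeta^*=2L+\sqrt{\tfrac{8\mu}{\mu+\lambda}\log\tfrac{\mu}{\lambda}}\,\sqrt L+o(\sqrt L)\ \text{ if }\mu\ge\lambda .
\]
The upper bounds cover nonlinear controllers with memory that observe the state and the mode. The lower bounds are attained by mode-dependent backstepping, with $O(\sqrt L)$ controller states added to the ODE when $\mu>\lambda$. They persist when the gains are approximated, for instance by a neural operator, to an accuracy $\delta^{1+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how fast a hyperbolic PDE-ODE system with Markov-jumping coefficients can be brought to rest by a boundary control that does not know the future modes. We answer the question for small jumps, with matching upper and lower bounds.

Systems of this kind describe transport lines attached to lumped devices, as in traffic and fluid networks. With fixed coefficients there is no limit on the decay rate. Backstepping settles an $n+1$ system in finite time \cite{DVK,HO}, and gives any exponential rate when a controllable ODE is attached \cite{KS,DBHK}. Finite-time stabilization of the PDE remains possible for time-dependent coefficients that are known in advance \cite{CHOS}.

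For Markov-jumping coefficients, the literature concerns the robustness of a nominal backstepping law. Auriol, Pereira and Kulcs\'ar \cite{APK} studied it in mean square. Zhang, Auriol and Yu \cite{ZAY} allowed the kernels to be produced by a neural operator (NO), and Zhang, Cao, Yu and Liu \cite{ZCYL} obtained pathwise estimates with an input delay. The closest work is that of Lyu, Biccari and Wang \cite{LBW}, whose PDE-ODE model we use. These results give sufficient conditions for some positive decay rate under one mode-independent law.

The design in \cite{LBW} leaves two resources unused: the ODE gain may be made large, and a trained operator could supply a new kernel after each jump. It is natural to ask what these, or any other causal device, can achieve. In finite dimensions, limits caused by random parameters go back to \cite{AKG}, and Riccati criteria exist for jump systems with input delay \cite{HLZ}. We know of no earlier bound on the decay rate that holds for all controllers of a Markov-jumping hyperbolic system.

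Our contributions are the following. They concern a fixed chain, a controllable ODE, distinct nominal speeds and jumps of size $\delta\to0$.

\begin{itemize}
\item Under the nondegeneracy condition (H2) below, the best rate is finite, and we compute the first two terms of its expansion (Theorem~\ref{thm:main}). The second term has order $\log\log(1/\delta)$ if the actuated wave is slower than all returning waves. It has order $\sqrt{\log(1/\delta)}$ if the actuated wave is faster than one of them.

\item We attain both terms by mode-dependent backstepping with approximated gains (Theorem~\ref{thm:control}). In the second case the controller enlarges the ODE and places the new poles in a geometric progression, whose ratio is the ratio of the two speeds.

\item Under (H2), the nominal law of \cite{LBW}, with a suitable ODE gain and gain error at most $\delta$, is optimal to first order among all causal controllers (Corollary~\ref{cor:nominal}).
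\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:lyap} estimates its decay rate, and Section~\ref{sec:optimal} proves the matching upper bound. An example and open problems follow in Sections~\ref{sec:example} and~\ref{sec:conclusions}.

\textbf{Notation:} Unless a dependence is displayed, the positive constants $c,M$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\delta$ or on the parameters $a,b,N,\varepsilon$ introduced below. We write $\hat f(s)=\int e^{-st}f(t)\,dt$ and $\check\phi(s)=\int e^{st}\phi(t)\,dt$. The sign $\oint$ includes the factor $1/(2\pi\ii)$.

\section{Problem formulation}\label{sec:problem}

Let $X\in\R^d$ and $v=(w,z)\in\R^n\times\R$, with $d,n\ge1$. For $0<x<1$ and $t>0$, consider
\begin{equation}\label{eq:plant}
\begin{cases}
\dot X=AX+By,\qquad y(t):=z(0,t),\\
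\partial_tv+\Lambda(t)\partial_xv=\Sigma(t)v,\\
w(0,t)=Q(t)y(t)+CX(t),\\
z(1,t)=R(t)w(0,t)+U(t),
\end{cases}
\end{equation}
where
\[
\Lambda=\operatorname{diag}(\Lambda^+,-\mu),\qquad \Lambda^+=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
\Sigma=\begin{pmatrix}\Sigma^{++}&\Sigma^{+-}\\ \Sigma^{-+}&\Sigma^{--}\end{pmatrix}.
\]
The model of \cite{LBW} has $d=2$, $n=3$ and $\mu=\Lambda^-$. The state is $\Psi=(X,v)\in\R^d\times L^2(0,1;\R^{n+1})$.

The matrices $A,B,C$ are fixed. The other parameters $\alpha=(\Lambda,\Sigma,Q,R)$ follow
\[
\alpha(t)=\alpha_{\iota(t)},\qquad \alpha_j=\alpha_0+\delta\dot\alpha_j .
\]
Here $\iota$ is a homogeneous Markov chain on a finite set, with jump rates $q_{ij}$, and $\bar q=\max_i\sum_{j\ne i}q_{ij}$. The rates and the directions $\dot\alpha_j$ do not depend on $\delta$. An index $i$ or $j$ refers to a mode, and parameters without a mode index or time argument are nominal. We put
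\[
\lambda=\lambda_1,\qquad \beta=\frac\mu\lambda,\qquad D=\frac1\mu,\qquad T=\frac1\mu+\frac1\lambda,\qquad
\varkappa=\frac{\Sigma^{-+}_1}{\mu+\lambda_1},\qquad L=\log\frac1\delta ,
\]
where $\Sigma_1^{-+}$, and $Q_1$ below, denote first components. Our assumptions are:
\begin{itemize}
\item[(H1)] $(A,B)$ is controllable, $\mu>0$ and $0<\lambda_1<\dots<\lambda_n$.
\item[(H2)] $Q_1\neq0$, and there are two modes, labelled $1$ and $2$, with $q_{12},q_{21}>0$, such that both $\mu$ and $\varkappa$ have nonzero derivative at $\alpha_0$ in the direction $\dot\alpha_2-\dot\alpha_1$.
\end{itemize}
Only the upper bound uses (H2). It holds, for example, if $Q_1\Sigma_1^{-+}\ne0$ and some two-way transition changes $\mu$ alone.

A control is \emph{admissible} if it is progressively measurable for the filtration of the chain and has locally square-integrable paths. It may depend in any way on the initial state. System \eqref{eq:plant} is solved by characteristics between jumps, and $\Psi$ is continuous at jumps. Our object is
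\[
\zeta^*(\delta)=\sup\Big\{\zeta:\ \text{for all }\Psi(0),\iota(0)\text{ some admissible }U\text{ gives }\sup_{t\ge0}e^{\zeta t}\,\E\|\Psi(t)\|^2<\infty\Big\}.
\]
A \emph{frozen solution} in mode $j$ is a solution of \eqref{eq:plant} with $\alpha(t)\equiv\alpha_j$ and any $U\in L^2_{\rm loc}$.

\section{Backstepping controller design}\label{sec:design}

\subsection{The kernels}
In this subsection $\alpha$ is any constant parameter near $\alpha_0$. For a row vector $l=(l^+,1)$, the equation $l(\sigma+\kappa\Lambda-\Sigma)=0$ reads
\[
l^+=\Sigma^{-+}(\sigma+\kappa\Lambda^+-\Sigma^{++})^{-1},\qquad \mu\kappa=\sigma-\Sigma^{--}-l^+\Sigma^{+-}.
\]
By the implicit function theorem it has a solution for large $|\sigma|$, with $l$ and $\kappa-\sigma/\mu$ analytic in $(1/\sigma,\alpha)$, and
\begin{equation}\label{eq:exp}
\kappa=\frac{\sigma-\Sigma^{--}}\mu+O(\sigma^{-1}),\qquad l^+=\frac\mu\sigma\,\Sigma^{-+}(\mu+\Lambda^+)^{-1}+O(\sigma^{-2}).
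\end{equation}
Set $g=l^+\Lambda^+C(\sigma-A)^{-1}$ and $\Delta=\mu-l^+\Lambda^+Q-gB=\mu+O(\sigma^{-1})$. Integrating over a fixed large circle $|\sigma|=\sigma_0$, define
\begin{gather}
K(x,\xi)=\oint e^{\sigma x/\mu-\kappa\xi}\,\frac l\Delta\,d\sigma,\qquad \gamma(x)=\oint e^{\sigma x/\mu}\,\frac g\Delta\,d\sigma,\label{eq:K}\\
\mathcal T\Psi(x)=e^{\Sigma^{--}x/\mu}z(x)+\int_0^xK(x,\xi)v(\xi)\,d\xi+\gamma(x)X.\notag
\end{gather}
Up to an exponential factor, this is the backstepping transformation with zero ODE gain. Explicit kernels for $2\times2$ systems were found in \cite{VK}. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:kernel}
\textup{(a)} Along frozen solutions, $\rho=\mathcal T\Psi$ satisfies $\rho_t=\mu\rho_x$ and $\rho(0,t)=y(t)$.

\textup{(b)} The first component of $K(x,x)$ is $e^{\Sigma^{--}x/\mu}\varkappa$.

\textup{(c)} If $v$ is extended by zero to $x>1$, then for $\re\sigma>\sigma_0$ the Laplace transform of $\tau\mapsto\mathcal T\Psi(\mu\tau)$ is $\big(gX+\int_0^1e^{-\kappa\xi}lv\,d\xi\big)/\Delta$.
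\end{lemma}

Let $Z(s)=\Lambda^{-1}(\Sigma-s)$. For large $|s|$, the frozen solution $e^{st}E(s)$ with $y=e^{st}$ is given by
\[
E(s)=(X_s,v_s),\qquad X_s=(s-A)^{-1}B,\qquad v_s(x)=e^{xZ(s)}\binom{Q+CX_s}{1}.
\]
By (a), $\mathcal TE(s)(x)=e^{sx/\mu}$. Since the speeds are distinct, $Z(s)$ has simple eigenvalues and spectral projections
\[
\kappa_k(s)=\frac{\Sigma_{kk}-s}{\Lambda_{kk}}+O(s^{-1}),\qquad \Pi_k(s)=e_ke_k^\top+O(s^{-1}),\qquad 1\le k\le n+1.
\]
In particular,
\begin{equation}\label{eq:Z}
|e^{xZ(s)}|\lesssim e^{x|\re s|/\lambda_1}\qquad(\re s\le0,\ |s|\ge M,\ 0\le x\le1).
\end{equation}

\subsection{The effect of a jump}
For two modes $i,j$, let $\epsilon_{ij}=\Sigma_j^{--}/\mu_j-\Sigma_i^{--}/\mu_i=O(\delta)$. Then
\begin{equation}\label{eq:S}
\mathcal T_j=e^{\epsilon_{ij}x}\mathcal T_i+\mathcal S,\qquad \mathcal S\Psi(x)=\int_0^xh(x,\xi)v(\xi)\,d\xi+h_0(x)X,
\end{equation}
and the first component of $h$ satisfies $h_1(x,x)=e^{\Sigma_j^{--}x/\mu_j}(\varkappa_j-\varkappa_i)$.

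\begin{lemma}\label{lem:jump}
Let $E,Z,\Lambda,\Sigma,Q$ belong to any one parameter near $\alpha_0$. Let $\re s\le0$, $|s|\ge M$, and put $1/\Lambda_{00}=0$. Then
\begin{equation}\label{eq:fronts}
\mathcal SE(s)(x)=\sum_{k=0}^{n+1}\int e^{(p-s/\Lambda_{kk})x}\,d\nu_{k,s}(p),
\end{equation}
where the complex measures $\nu_{k,s}$ are supported in $|p|\le M$ and have total variation $O(\delta/|s|)$. For $0\le x\le1$, the term $k=1$ equals
\begin{equation}\label{eq:front1}
-\frac{\lambda_1}{s}\,e^{(\Sigma_{11}-s)x/\lambda_1}\big(h_1(x,x)Q_1+O(\delta/|s|)\big).
\end{equation}
Moreover, for $0\le x'\le x\le1$,
\begin{equation}\label{eq:smooth}
\Big|\int_{x'}^xh(x,\xi)e^{(\xi-x')Z(s)}\,d\xi\Big|\lesssim\frac\delta{|s|}\,e^{(x-x')|\re s|/\lambda_1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:K}, $h$ is entire and $|h(x,\xi)|\le M\delta e^{M(|x|+|\xi|)}$ on $\mathbb C^2$. Inverting its Borel transform on a fixed torus gives $h=\int e^{px+p'\xi}\,d\nu(p,p')$, where $\nu$ has total variation $O(\delta)$. The same holds for $h_0$, and $X_s=O(1/|s|)$. Now insert $e^{\xi Z}=\sum_ke^{\kappa_k\xi}\Pi_k$ and use
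\[
\int_0^xe^{px+(p'+\kappa_k)\xi}\,d\xi=\frac{e^{(p+p'+\kappa_k)x}-e^{px}}{p'+\kappa_k},\qquad
\frac1{p'+\kappa_k}=-\frac{\Lambda_{kk}}s+O(s^{-2}).
\]
This gives \eqref{eq:fronts}, and also \eqref{eq:front1} because $\Pi_1v_s(0)=Q_1e_1+O(s^{-1})$. Integrating from $x'$ instead gives \eqref{eq:smooth}.
\end{proof}

\subsection{The control law and its approximation}
Choose a large $b>0$ and an integer $N\ge0$, with $N=0$ if $\beta\le1$. Add the controller states
\[
\dot\eta_1=-2b\eta_1+y,\qquad \dot\eta_k=-2b\eta_k+\eta_{k-1}\quad(2\le k\le N),
\]
which are absent if $N=0$. Then $\tilde X=(X,\eta)$ obeys $\dot{\tilde X}=\tilde A\tilde X+\tilde By$, and this pair is controllable because $-2b$ is not an eigenvalue of $A$. Let $F$ give $\tilde A+\tilde BF$ the eigenvalues $-2b$ ($d$ times) and $-2b\beta,\dots,-2b\beta^N$. With $\pi_A(\sigma)=\det(\sigma-A)$, we have
\begin{equation}\label{eq:m}
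m(\sigma):=1-F(\sigma-\tilde A)^{-1}\tilde B=\frac{(\sigma+2b)^d}{\pi_A(\sigma)}\prod_{k=1}^N\frac{\sigma+2b\beta^k}{\sigma+2b}.
\end{equation}
For $\tilde\Psi=(\tilde X,v)$, we compose $\mathcal T_j$ with the predictor transformation of \cite{KS}:
\[
\mathcal U_j\tilde\Psi=\mathcal M_j\mathcal T_j\Psi-Fe^{\tilde Ax/\mu_j}\tilde X,\qquad
\mathcal M_j\rho(x)=\rho(x)-\frac1{\mu_j}\int_0^xFe^{\tilde A(x-\xi)/\mu_j}\tilde B\rho(\xi)\,d\xi .
\]
Solving $\mathcal U_j\tilde\Psi(1)=0$ for $z(1)$ yields a law of the form
\begin{equation}\label{eq:U}
U(t)=-R_jw(0,t)+\int_0^1\mathsf K_j(\xi)v(\xi,t)\,d\xi+\mathsf g_jX(t)+\mathsf h_j\eta(t),\qquad j=\iota(t).
\end{equation}
For $N=0$ this is the design of \cite{DBHK,LBW}, evaluated at the current mode.

The gain $\mathsf h_j$ requires only a matrix exponential. An \emph{$\varepsilon$-approximation} of \eqref{eq:U} replaces $R_j,\mathsf K_j,\mathsf g_j$ by gains within $\varepsilon$ of them in the supremum norm, such as the outputs of an NO. In each mode the closed loop is well posed by the method of characteristics. The number of jumps is dominated by a Poisson process, so $\E\|\tilde\Psi(t)\|^2$ is bounded on bounded intervals by a multiple of $\|\tilde\Psi(0)\|^2$.

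\section{Lyapunov analysis under the approximated control law}\label{sec:lyap}

\begin{theorem}\label{thm:control}
Assume \textup{(H1)} and fix $\theta\in(0,1/\lambda)$. There are $c_0,b_0>0$ with the following property. Suppose that $b\ge b_0$, that $N=0$ if $\beta\le1$, and that
\begin{equation}\label{eq:cond}
\beta^{N(N+1)/2}\le e^{\theta b},\qquad \delta\le c_0\,b^{3/2}\beta^Ne^{-bT},\qquad \varepsilon\le c_0\,e^{-bT}.
\end{equation}
Then, under any $\varepsilon$-approximation of \eqref{eq:U}, there is $\varsigma>0$ such that
$\E\|\tilde\Psi(t)\|^2\le\varsigma e^{-2bt}\|\tilde\Psi(0)\|^2$ for all $t\ge0$ and all initial states and modes.
\end{theorem}

\begin{corollary}\label{cor:nominal}
Assume \textup{(H1)}. Use in every mode the gains computed from $\alpha_0$ with $N=0$, approximated within $\delta$. For small $\delta$ and a suitable $b$, this law gives a mean-square decay rate $\zeta$ with $T\zeta=2L-2d\log L+O(1)$.
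\end{corollary}

\begin{proof}
The gains are affine in $F$ and smooth in $\alpha$, and $|F|\lesssim b^d$. So the law is an $M\delta b^d$-approximation of \eqref{eq:U}. Apply Theorem~\ref{thm:control} with $b$ defined by $M\delta b^d=c_0e^{-bT}$.
\end{proof}

\subsection{Target system along a sample path}
We assume \eqref{eq:cond} with $c_0\le1$. Then $N=O(\sqrt b)$ and $\delta\le e^{-bT+O(\sqrt b)}$. Below, $o(1)$ refers to $b\to\infty$ and is uniform under \eqref{eq:cond}.

Let $\rho=\mathcal T_{\iota(t)}\Psi$, $u=\mathcal U_{\iota(t)}\tilde\Psi$ and $u_0(t)=u(0,t)$. While the mode is $j$,
\begin{equation}\label{eq:target}
u_t=\mu_ju_x,\qquad u_0=y-F\tilde X,\qquad |u(1,t)|\lesssim\varepsilon\big(|y(t)|+\|\Psi(t)\|\big).
\end{equation}
A jump from $i$ to $j$ at time $t$ adds $J_{ij}(t)=\mathbf 1_{\{\iota(t-)=i\}}(\mathcal U_j-\mathcal U_i)\tilde\Psi(t)$ to $u$. Define
\[
[\varphi]^2=\int_0^1e^{2(b+\bar q+2)x/\mu}|\varphi(x)|^2dx,\qquad
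|\varphi|_b^2=\int_0^\infty e^{2bt}\|\varphi(t)\|^2dt,\qquad [\varphi]_b^2=\int_0^\infty e^{2bt}[\varphi(t)]^2dt,
\]
and $\mathcal I^2=|u_0|_b^2+[u]_b^2$. Note that $[\varphi]\lesssim e^{bD}\|\varphi\|$.

To make these quantities finite, we stop the chain at a deterministic time $t_1$ and use the exact gains from then on. Then $u=0$ for $t\ge t_1+2D$, so $\E\mathcal I^2<\infty$. On each path, $\tilde X$ and $y$ eventually decay faster than $e^{-3bt/2}$. So does $v$: read as an evolution in $x$, the frozen PDE determines $v$ near time $t$ boundedly from $v(0,\cdot)$ on $[t-2T,t+2T]$. We may therefore use Plancherel's theorem on the line $\re s=-b$.

We write $P\preceq P'$ if $P\le MP'+M_{b,N,\delta}\|\tilde\Psi(0)\|$, with constants independent of the path and of $t_1$.

\begin{lemma}\label{lem:state}
We have $|y|_b+|X|_b+|\rho|_b\preceq\mathcal I$, and $|v(x,\cdot)|_b\preceq e^{bx/\lambda}\mathcal I$ for $0\le x\le1$.
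\end{lemma}

\begin{proof}
Up to a term due to $\tilde X(0)$ that decays faster than $e^{-3bt/2}$, $y$ is the output of the filter $1/m$ with input $u_0$. By \eqref{eq:m}, $|1/m|\lesssim1$ on $\re s\ge-3b/2$. This bounds $y$, and $\hat X=(s-A)^{-1}(B\hat y+X(0))$ bounds $X$.

Fix $t$ and let $j=\iota(t)$. Feed the same filter with $u_0(t+\tau)$ for $-t<\tau<0$, and with $u(\mu_j\tau,t)$ for $0<\tau<1/\mu_j$. By the definition of $\mathcal U_j$, its output for $\tau>0$ is $\rho(\mu_j\tau,t)$, again up to the initial term. The filter is bounded on $L^2(e^{2(b+1)\tau}d\tau)$, so
\[
\|\rho(t)\|^2\lesssim[u(t)]^2+\int_0^te^{-2(b+1)\tau}u_0(t-\tau)^2\,d\tau+M_{b,N}\,e^{-3bt}|\tilde X(0)|^2.
\]
Integrating against $e^{2bt}$ bounds $\rho$.

Finally, the PDE gives
\[
\partial_x\big(w^\top\Lambda^+(t)w+\mu(t)z^2\big)+\partial_t\big(|w|^2-z^2\big)=O(|v|^2).
\]
Let $e(x)$ be the integral in $t$ of the first bracket against $e^{2bt}$. Since $b\delta\le1$, we obtain $e'\le(2b/\lambda+M)e+|v(x,0)|^2$. Gr\"onwall's inequality and $e(0)\lesssim|y|_b^2+|X|_b^2$ finish the proof.
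\end{proof}

\begin{lemma}\label{lem:J}
We have $[J_{ij}]_b\preceq\big(\delta e^{bT}b^{-3/2}\beta^{-N}+o(1)\big)\mathcal I$.
\end{lemma}

\begin{proof}
\emph{Step 1: secondary terms.} Fix $\theta'\in(\theta,1/\lambda)$ and let $\Xi=e^{\theta'b}$. Then
\begin{equation}\label{eq:small}
\delta\,\Xi\,e^{bD}=o(1),\qquad \delta e^{b/\lambda}=o(1).
\end{equation}
Let $\mathcal C$ consist of the circles $|\sigma|=\|A\|+1$ and $|\sigma+2b|=b/2$. On $\mathcal C$ we have $|m|\le M^{N+1}b^d\beta^{N(N+1)/2}\le e^{\theta b+O(\sqrt b)}$. For $s$ outside both circles,
\[
Fe^{\tilde At}\tilde B=-\oint_{\mathcal C}m(\sigma)e^{\sigma t}\,d\sigma,\qquad
Fe^{\tilde At}(s-\tilde A)^{-1}\tilde B=-\oint_{\mathcal C}\frac{m(\sigma)e^{\sigma t}}{s-\sigma}\,d\sigma .
\]
Hence both functions and their $t$-derivatives are $O(\Xi)$ for $0\le t\le2D$, provided $s$ is at distance at least $1$ from $\mathcal C$. In particular, for the nominal operator $\mathcal M$, we have $\|\mathcal M\|\lesssim\Xi$ and $\|\mathcal M_j-\mathcal M\|\lesssim\delta\Xi$ on $L^2(0,1)$.

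While the mode is $i$, \eqref{eq:S} gives
\[
J_{ij}=\mathcal M\mathcal S\Psi+(\mathcal M_j-\mathcal M)\mathcal S\Psi+(\mathcal M_je^{\epsilon_{ij}x}-\mathcal M_i)\rho-F\big(e^{\tilde Ax/\mu_j}-e^{\tilde Ax/\mu_i}\big)\tilde X .
\]
The Laplace transform of $\tilde X$ is $(s-\tilde A)^{-1}(\tilde B\hat y+\tilde X(0))$. By Lemma~\ref{lem:state}, the last three terms therefore have $[\cdot]_b$-norm $\preceq\delta\Xi e^{bD}(1+\delta e^{b/\lambda})\mathcal I=o(1)\mathcal I$. It remains to bound $[\mathcal M\mathcal S\Psi]_b$.

\emph{Step 2: comparison with the nominal plant.} Let $V=\Lambda^{-1}\Lambda(t)v$, so that $|V-v|\lesssim\delta|v|$. The PDE and the boundary condition at $x=0$ give
\[
\partial_x\hat V=Z(s)\hat V+s\hat g_1+\hat g_2+\Lambda^{-1}v(x,0),\qquad V(0,t)=\binom{Qy+CX}{y}+O\big(\delta(|y|+|X|)\big),
\]
where $g_1=\Lambda^{-1}(V-v)$ and $g_2=\Lambda^{-1}(\Sigma(t)v-\Sigma V)$ are $O(\delta|v|)$. Solve by Duhamel's formula in $x$ and apply \eqref{eq:smooth}. Its factor $1/|s|$ absorbs the $s$ in front of $\hat g_1$, and makes the initial terms square integrable on $\re s=-b$. By Lemma~\ref{lem:state}, uniformly in $x$,
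\[
\big\|\mathcal S\hat\Psi(s)(x)-\hat y(s)\,\mathcal SE(s)(x)\big\|_{L^2(\re s=-b)}\preceq\delta^2e^{b/\lambda}\mathcal I .
\]
After applying $\mathcal M$, this error contributes $\delta^2e^{b/\lambda}\Xi e^{bD}\mathcal I=o(1)\mathcal I$.

\emph{Step 3: the reflected waves.} Let $\re s=-b$ and expand $\mathcal SE(s)$ by \eqref{eq:fronts}. The exponentials with $k=0$ and $k=n+1$ are bounded, so they contribute $O(\delta\Xi e^{bD})=o(1)$ to $[\mathcal M\mathcal SE(s)]$. The others are $e^{\sigma x/\mu}$ with $\sigma=-\mu s/\lambda_k+O(1)$, and
\[
\mathcal Me^{\sigma x/\mu}=m(\sigma)e^{\sigma x/\mu}+Fe^{\tilde Ax/\mu}(\sigma-\tilde A)^{-1}\tilde B,\qquad
[e^{\sigma x/\mu}]\lesssim b^{-1/2}e^{b(D+1/\lambda_k)}.
\]
The second summand is $O(\Xi)$ and again contributes $o(1)$. Each linear factor in \eqref{eq:m} has comparable moduli at $\sigma$ and at $s$, so $|m(\sigma)|\le M^{N+1}|m(s)|$. Since $\lambda_k>\lambda$ for $2\le k\le n$, those terms contribute $o(1)|m(s)|$.

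For $k=1$ we have $|m(\sigma)|\lesssim|m(-\beta s)|$, because each of the $O(\sqrt b)$ linear factors changes by a factor $1+O(1/b)$. At $-\beta s$ the product in \eqref{eq:m} shifts by one index:
\[
\prod_{k=1}^N\Big|\frac{2b\beta^k-\beta s}{2b-\beta s}\Big|
=\prod_{k=0}^{N-1}\Big|\frac{2b\beta^k-s}{2b/\beta-s}\Big|
\lesssim\prod_{k=0}^{N-1}\Big|\frac{s+2b\beta^k}{s+2b}\Big|
\le\frac{|s|}{b\beta^N}\prod_{k=1}^{N}\Big|\frac{s+2b\beta^k}{s+2b}\Big| .
\]
Here we used $|2b/\beta-s|\ge|s|=|s+2b|$, $|s+2b\beta^N|\ge b\beta^N$ and
\[
|2b\beta^k-s|\le\frac{2\beta^k+1}{2\beta^k-1}\,|2b\beta^k+s| .
\]
The product of these fractions converges for $\beta>1$, and for $N=0$ the estimate is just $|s|\ge b$. Thus $|m(\sigma)|\lesssim|s|\,|m(s)|/(b\beta^N)$. As $\nu_{1,s}$ has total variation $O(\delta/|s|)$, we conclude that
\[
[\mathcal M\mathcal SE(s)]\lesssim\big(\delta e^{bT}b^{-3/2}\beta^{-N}+o(1)\big)|m(s)|+o(1).
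\]
Since $m\hat y=\hat u_0+F(s-\tilde A)^{-1}\tilde X(0)$, Plancherel's theorem completes the proof.
\end{proof}

\subsection{Lyapunov analysis}
\begin{proof}[Proof of Theorem~\ref{thm:control}]
Between jumps, \eqref{eq:target} and $b\delta=o(1)$ give
\[
\frac d{dt}\big(e^{2bt}[u]^2\big)\le e^{2bt}\big(Me^{2bD}u(1,t)^2-\mu_ju_0^2-2(\bar q+1)[u]^2\big).
\]
A jump from $i$ to $j$ occurs at rate $q_{ij}$ and increases $[u]^2$ by at most $[u]^2+2[J_{ij}]^2$. The compensation formula yields
\[
\E\mathcal I^2\lesssim[u(\cdot,0)]^2+e^{2bD}\,\E|u(1,\cdot)|_b^2+\sum_{i\ne j}\E[J_{ij}]_b^2 .
\]
By Lemma~\ref{lem:state}, $e^{bD}|u(1,\cdot)|_b\preceq\varepsilon e^{bT}\mathcal I$. Together with Lemma~\ref{lem:J} and \eqref{eq:cond}, this gives
\[
\E\mathcal I^2\le M\big(c_0^2+o(1)\big)\E\mathcal I^2+M_{b,N,\delta}\|\tilde\Psi(0)\|^2 .
\]
For small $c_0$ and large $b_0$ the first term is absorbed, since $\E\mathcal I^2<\infty$. Use Lemma~\ref{lem:state} and the equations for $\eta$, and let $t_1\to\infty$. For the original closed loop we get
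\[
\int_0^\infty e^{2bt}\,\E\|\tilde\Psi(t)\|^2dt\le M_{b,N,\delta}\|\tilde\Psi(0)\|^2 .
\]
By the Markov property, $\E\|\tilde\Psi(t)\|^2$ is at most a constant times $\E\|\tilde\Psi(t')\|^2$ for $0\le t-t'\le1$. Averaging over $t'$ gives the pointwise bound.
\end{proof}

\section{The optimal decay rate among all causal controllers}\label{sec:optimal}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}. As $\delta\to0$,
\[
T\zeta^*(\delta)=
\begin{cases}
2L+3\log L+O(1)&\text{if }\mu<\lambda,\\[4pt]
2L+\Big(\dfrac{8\mu}{\mu+\lambda}\log\dfrac\mu\lambda\Big)^{1/2}\sqrt L+o(\sqrt L)&\text{if }\mu\ge\lambda .
\end{cases}
\]
\end{theorem}

\begin{remark}
The following picture guides the proof. A sudden change of medium reflects waves and preserves their wave number, an effect known since \cite{Mor}. Here a jump sends back a fraction of order $\delta/|\omega|$ of an outgoing wave of frequency $\omega$, and multiplies the frequency by $\beta$. The returning wave starts inside the domain, so the control cannot overtake it. One jump per round trip gives the term $2L/T$.

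If $\beta>1$, successive reflections raise the frequency and become weaker, which the filter \eqref{eq:m} exploits. The benefit is limited because a jump also passes high frequencies into the ODE. These two effects are the estimates \eqref{eq:B} and \eqref{eq:A} below, and their balance fixes the coefficient of $\sqrt L$.
\end{remark}

\subsection{Reduction to frozen solutions}
Choose the row $C_\flat$ with $C_\flat(s-A)^{-1}B=1/\pi_A(s)$, and put $f=C_\flat X$. Then $y=\pi_A(\partial_t)f$, and $X$ is a linear function of $f,\dots,f^{(d-1)}$. Thus $f$ is a flat output; see \cite{WR} for flatness in hyperbolic systems. By Lemma~\ref{lem:kernel}(a), every frozen solution in mode $j$ starting from $\Psi$ satisfies, whatever the control,
\[
f(\tau)=\mathcal O_j\Psi(\tau):=C_\flat e^{A\tau}X+\int_0^\tau C_\flat e^{A(\tau-t)}B\,\mathcal T_j\Psi(\mu_jt)\,dt,\qquad 0<\tau<D_j=1/\mu_j .
\]

Fix a function $\chi_0\ge0$ of Gevrey order $3/2$, supported in $[1,2]$, with integral $1$. Its Fourier transform satisfies $|\mathcal F\chi_0(\omega)|\lesssim e^{-c|\omega|^{2/3}}$. Let $a$ be large, and let $W:\R\to[0,\infty)$ be an even function with
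\begin{equation}\label{eq:W}
W(0)=0,\qquad |W(\omega)-W(\omega')|\le|(\omega-\omega')/a|^{1/2}.
\end{equation}
Constants will not depend on $W$. Define
\begin{gather*}
\|\phi\|_W^2=\frac1{2\pi}\int|\check\phi(-a+\ii\omega)|^2e^{2W(\omega)}d\omega,\\
\mathcal N_j(\Psi)=\sup\Big\{\Big|\int\phi\,\mathcal O_j\Psi\,d\tau\Big|:\ \phi\in C_c^\infty(D/2,D_j),\ \|\phi\|_W\le1\Big\}.
\end{gather*}
The seminorm $\mathcal N_j$ is not zero, because translates and dilates of $\chi_0$ have finite norm. Also $\|\phi\|_W\ge\|e^{-at}\phi\|_{L^2}$, so $\mathcal N_j(\Psi)\le\|e^{a\tau}\mathcal O_j\Psi\|_{L^2(0,D_j)}$.

From now on $\{i,j\}=\{1,2\}$, and $\Psi(r)$ denotes a frozen solution in mode $i$ with $e^{ar}\Psi\in L^2(0,\infty)$. We set
\[
H(r,\tau)=\mathcal O_j\Psi(r)(\tau),\qquad \mathcal E^2=\int_0^\infty e^{2ar}\mathcal N_j(\Psi(r))^2\,dr .
\]
So $H(r,\cdot)$ is the output that follows a single jump to mode $j$ at time $r$.

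\begin{lemma}\label{lem:DP}
If $\mathcal N_i(\Psi(0))^2\le q_{ij}\mathcal E^2$ for all such solutions and both orders of $i,j$, then $\zeta^*\le2a+\bar q$.
\end{lemma}

\begin{proof}
Otherwise the value $\mathcal V_i=\inf_U\E\int_0^\infty e^{(2a+\bar q)t}\|\Psi\|^2dt$ of the switching system started in mode $i$ is finite at every initial state. Let $c_*\in[0,\infty)$ be the largest number such that $\mathcal V_i\ge c_*\mathcal N_i^2$ for $i=1,2$.

Take a control of finite cost. Before the first jump it is a deterministic function, which defines a frozen solution $\Psi(r)$ for all $r\ge0$. Given the time and target of the first jump, the rest of the control is admissible for the restarted chain. The probability of no jump before $r$ is at least $e^{-\bar qr}$. Hence the cost is at least
\[
\int_0^\infty e^{2ar}\|\Psi(r)\|^2dr+c_*q_{ij}\mathcal E^2\ \ge\ \big(|C_\flat|^{-2}+c_*\big)\,\mathcal N_i(\Psi(0))^2 .
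\]
The hypothesis applies here because the first integral is finite. This contradicts the choice of $c_*$.
\end{proof}

We shall recover $f$ from $H$ in two ways. Suppose that $\int f\phi\,dt=\int_0^\infty\!\int H(r,\tau)\phi_r(\tau)\,d\tau\,dr$, with $\phi_r\in C_c^\infty(D/2,D_j)$ defined for all $r\in\R$. Let $\Upsilon(s,\sigma)=\iint e^{sr+\sigma\tau}\phi_r(\tau)\,d\tau\,dr$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:CS}
\Big|\int f\phi\,dt\Big|^2\le\mathcal E^2\iint|\Upsilon(s,\sigma)|^2e^{2W(\omega')}\,d\omega\,d\omega',\qquad s=-a+\ii\omega,\quad\sigma=-a+\ii\omega'.
\end{equation}

\subsection{Reflection near the actuated end}
\begin{lemma}\label{lem:B}
Let $a$ be large, $a\delta\le1$ and $G:=\delta e^{aT}a^{-3/2}\ge1$. Put $\beta_{ij}=\mu_j/\lambda_{1,i}$. Then for $\phi\in C_c^\infty(0,\infty)$,
\begin{equation}\label{eq:B}
\Big|\int f\phi\,dt\Big|^2\lesssim\frac{\mathcal E^2}{G^2}\int\Big|\frac sa\Big|^2e^{2W(\beta_{ij}\omega)}|\check\phi(s)|^2\,d\omega,\qquad s=-a+\ii\omega .
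\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(\tau)=a\,e^{a(1+\beta_{ij})(\tau-D_j)}\chi_0(a(D_j-\tau))$. Then $\int\chi\asymp1$ and $\int|\chi'|\lesssim a$, and $x=\mu_j\tau$ equals $1-O(1/a)$ on the support of $\chi$. Extend $\Psi$ by zero to negative times and define
\[
Y(t)=\int\chi(\tau)\,\mathcal T_j\Psi(t+\beta_{ij}\tau)(\mu_j\tau)\,d\tau,\qquad
\Gamma(s)=\int\chi(\tau)e^{s\beta_{ij}\tau}\,\mathcal T_jE_i(s)(\mu_j\tau)\,d\tau .
\]
Note that $e^{s\beta_{ij}\tau}=e^{sx/\lambda_{1,i}}$. We claim that
\begin{equation}\label{eq:Gamma}
|\Gamma(s)|\gtrsim\delta/|s|\qquad\text{on the half-plane }\re s\le-a .
\end{equation}
Indeed, $\mathcal T_jE_i(s)=e^{(\epsilon_{ij}+s/\mu_i)x}+\mathcal SE_i(s)$. After one integration by parts, the first term contributes $O(ae^{-aT}/|s|)=O(a^{-1/2}\delta/|s|)$. The terms $k\ne1$ of \eqref{eq:fronts} contribute $O(e^{-ca}\delta/|s|)$. By (H2), $h_1(x,x)Q_{1,i}$ has constant sign and modulus $\asymp\delta$. So by \eqref{eq:front1}, the term $k=1$ contributes a quantity of modulus $\asymp\delta/|s|$. This proves \eqref{eq:Gamma}.

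Transforming the frozen equations on $\re s=-a$ gives $\hat\Psi=\hat yE_i+(X^{\rm in},v^{\rm in})$, where
\[
X^{\rm in}=(s-A)^{-1}X(0),\qquad v^{\rm in}(x)=e^{xZ_i}\binom{CX^{\rm in}}0+\int_0^xe^{(x-x')Z_i}\Lambda_i^{-1}v(x',0)\,dx' .
\]
By \eqref{eq:Z}, $\hat Y-\Gamma\hat y$ extends to a bounded analytic function on $\re s\le-a$. So does $\hat f-\hat y/\pi_A=C_\flat X^{\rm in}$, and hence, by \eqref{eq:Gamma}, so does $\hat f-\hat Y/(\pi_A\Gamma)$. On that half-plane $\check\phi$ decays faster than any power of $|s|$. Parseval's identity and Cauchy's theorem therefore give
\[
\int f\phi\,dt=\int Y\psi\,dt,\qquad\text{where }\check\psi=\frac{\check\phi}{\pi_A\Gamma}\ \text{ on }\re s=-a .
\]
The function $\psi$ is smooth. Since $\mathcal T_j\Psi(r)(\mu_j\tau)=\pi_A(\partial_\tau)H(r,\tau)$, we may apply \eqref{eq:CS} with
\[
\phi_r(\tau)=\pi_A(-\partial_\tau)\big(\chi(\tau)\psi(r-\beta_{ij}\tau)\big),\qquad
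\Upsilon=\frac{\pi_A(\sigma)\,\check\chi(\sigma+\beta_{ij}s)}{\pi_A(s)\,\Gamma(s)}\,\check\phi(s).
\]
Put $\omega''=(\omega'+\beta_{ij}\omega)/a$. As $(1+\beta_{ij})D_j=T+O(\delta)$,
\[
|\check\chi(\sigma+\beta_{ij}s)|\lesssim e^{-aT}e^{-c|\omega''|^{2/3}},\qquad
\Big|\frac{\pi_A(\sigma)}{\pi_A(s)}\Big|\lesssim(1+|\omega''|)^d,\qquad W(\omega')\le W(\beta_{ij}\omega)+|\omega''|^{1/2}.
\]
Using \eqref{eq:Gamma} and integrating with $d\omega'=a\,d\omega''$ gives \eqref{eq:B}.
\end{proof}

\subsection{Transfer through the ODE}
The next estimate has a much larger constant than \eqref{eq:B}, but it loses no derivative and does not dilate frequencies.

\begin{lemma}\label{lem:A}
Fix $t_0\in(0,D/2)$. For small $\delta$, large $a$ and $\phi\in C_c^\infty(0,\infty)$,
\begin{equation}\label{eq:A}
\Big|\int f\phi\,dt\Big|\le M_{t_0}\,\delta^{-1}e^{-a(D-t_0)}\,\mathcal E\,\|e^{-at}\phi\|_{L^2}.
\end{equation}
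\end{lemma}

\begin{proof}
\emph{Step 1: a test function.} Let $\Theta=\Lambda\binom Q1$, and write $\Theta_2-\Theta_1=\delta\dot\Theta+O(\delta^2)$. By (H2) the last component of $\dot\Theta$ is nonzero, so $l(\sigma)\dot\Theta$ has a nonzero limit at infinity. Hence, at the nominal parameter,
\[
\tau\longmapsto\oint e^{\sigma\tau}\frac{l\,\dot\Theta}{\pi_A\Delta}\,d\sigma
\]
is a nonzero real entire function. Choose a compact interval in $(D-t_0,D)$ on which it does not vanish. Let $\chi_1$ be a translate and dilate of $\chi_0$ supported there.

For a polynomial $p(\sigma,\kappa)$, and with $\kappa(\sigma),l,\Delta$ taken in mode $j$, put
\[
\Phi[p](\xi)=\frac1{2\pi\ii}\int_{\re\sigma=2\sigma_0}p(\sigma,\kappa(\sigma))\,\check\chi_1(\sigma)\,e^{-\kappa(\sigma)\xi}\,\frac{l}{\pi_A\Delta}\,d\sigma .
\]
This function is smooth on $[0,1]$, and $\Phi[\kappa p]=-\partial_\xi\Phi[p]$. Moving the line to the right shows that it vanishes near $\xi=1$. If $p=p(\sigma)$, Lemma~\ref{lem:kernel}(c) gives, for some row $\Phi^0[p]$,
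\begin{equation}\label{eq:Phi}
\int\chi_1\,p(\partial_\tau)\mathcal O_j\Psi\,d\tau=\Phi^0[p]X+\int_0^1\Phi[p]\,v\,d\xi .
\end{equation}
Moreover $\Phi[1](0)=\int\chi_1(\tau)\oint e^{\sigma\tau}l/(\pi_A\Delta)\,d\sigma\,d\tau$. By the choice of $\chi_1$,
\begin{equation}\label{eq:lead}
|\Phi[1](0)(\Theta_i-\Theta_j)|\asymp\delta .
\end{equation}

\emph{Step 2: elimination of the distributed state.} Let $P_i(s,\kappa)=\det(s+\kappa\Lambda_i-\Sigma_i)$, and let $\mathcal R(s,\sigma)$ be the resultant in $\kappa$ of $P_i(s,\kappa)$ and $P_j(\sigma,\kappa)$. Its total degree is at most $n_*=(n+1)^2$, and the coefficient of $s^{n_*}$ is $\pm(\det\Lambda_j)^{n+1}$. We can write
\[
\mathcal R=\mathsf A\,P_i(s,\kappa)+\mathsf B\,P_j(\sigma,\kappa),
\]
where $\mathsf A,\mathsf B$ are polynomials in $s,\sigma,\kappa$ and the parameters. We claim that, for some polynomial $\mathcal P$, all frozen solutions in mode $i$, whether or not they decay, satisfy
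\begin{equation}\label{eq:elim}
\int\chi_1(\tau)\,\mathcal R(\partial_r,\partial_\tau)H(r,\tau)\,d\tau=\mathcal P(\partial_r)f(r)
\end{equation}
as distributions on $r>0$.

By mollifying in time, we may assume that the solution is smooth. Extend $\langle s^kp(\sigma,\kappa)\rangle=\int_0^1\Phi[p]\,\partial_r^kv\,d\xi$ linearly to all polynomials. By \eqref{eq:Phi}, the left side of \eqref{eq:elim} is $\langle\mathcal R\rangle$ plus a combination of derivatives of $X$. We have $\langle\mathsf BP_j\rangle=0$, since $P_j(\sigma,\kappa(\sigma))=0$. Next, $P_i(\partial_r,\partial_\xi)v=0$ and
\[
\int_0^1\Phi[\kappa p]\,v\,d\xi=\Phi[p](0)v(0)+\int_0^1\Phi[p]\,\partial_\xi v\,d\xi .
\]
So $\langle\mathsf AP_i\rangle$ is a combination of derivatives of $v$ at $\xi=0$. Since $\partial_\xi v=Z_i(\partial_r)v$, these and the derivatives of $X$ are combinations of derivatives of $f$. This proves \eqref{eq:elim}. The degree of $\mathcal P$ is bounded, and its coefficients are smooth in $(\alpha_i,\alpha_j)$.

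\emph{Step 3: the size of $\mathcal P$.} Apply \eqref{eq:elim} to $e^{sr}E_i(s)$:
\begin{equation}\label{eq:P}
\frac{\mathcal P(s)}{\pi_A(s)}=\int\chi_1\,\mathcal R(s,\partial_\tau)\mathcal O_jE_i(s)\,d\tau .
\end{equation}
If $\alpha_i=\alpha_j$, then $\mathcal O_jE_i(s)=e^{s\tau}/\pi_A(s)$ and $\mathcal R(s,s)=0$, so $\mathcal P=0$. All coefficients of $\mathcal P$ are therefore $O(\delta)$.

Now let $s\to\ii\infty$. The function $v_s$ of mode $i$ stays bounded, and $sv_s=-\Lambda_iv_s'+\Sigma_iv_s$. Two integrations by parts show that \eqref{eq:Phi}, evaluated at $E_i(s)$, equals
\[
s^{-1}\big(\Phi^0[p]B+\Phi[p](0)\Theta_i\big)+O(s^{-2}).
\]
Evaluated at $E_j(s)$ it decays faster than any power, so $\Phi^0[p]B=-\Phi[p](0)\Theta_j$. By \eqref{eq:lead} and \eqref{eq:P}, $\mathcal P$ has degree $n_*+d-1$ and a leading coefficient of modulus $\asymp\delta$. Its roots are thus bounded uniformly in $\delta$, and $|\mathcal P(s)|\gtrsim\delta|s|^{n_*}$ for $|s|\ge M$.

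\emph{Step 4: the estimate.} Let $\psi$ be the solution of $\mathcal P(-\partial_r)\psi=\phi$ that vanishes to the left of the support of $\phi$. It and its derivatives grow at most like $e^{Mr}$, so for large $a$ we may test \eqref{eq:elim} against $\psi$. Then \eqref{eq:CS} applies with
\[
\phi_r(\tau)=\mathcal R(-\partial_r,-\partial_\tau)\big(\psi(r)\chi_1(\tau)\big),\qquad
\Upsilon=\frac{\mathcal R(s,\sigma)}{\mathcal P(s)}\,\check\chi_1(\sigma)\,\check\phi(s).
\]
We have $|\mathcal R(s,\sigma)/\mathcal P(s)|\lesssim\delta^{-1}|\sigma|^{n_*}$ and $W(\omega')\le|\sigma|^{1/2}$. Repeated integration by parts and the Gevrey bounds give $|\check\chi_1(\sigma)|\lesssim e^{-a(D-t_0)}e^{-c|\sigma|^{2/3}}$. These yield \eqref{eq:A}.
\end{proof}

\subsection{Matching the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} If $\beta\le1$, take $N=0$ in Theorem~\ref{thm:control} and let $b$ be the large solution of $\delta=c_0b^{3/2}e^{-bT}$. Then $T\zeta^*\ge2bT=2L+3\log L+O(1)$.

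If $\beta>1$, fix $\theta\in(0,1/\lambda)$ and take
\[
N=\Big\lfloor\sqrt{2\theta L/(T\log\beta)}\Big\rfloor-1,\qquad bT=L+N\log\beta .
\]
Since $b\ge L/T$, the first two conditions in \eqref{eq:cond} hold for small $\delta$. Hence
\[
T\zeta^*\ge2L+\sqrt{8(\theta/T)L\log\beta}-O(1).
\]
Let $\theta\uparrow1/\lambda$, and note that $1/(\lambda T)=\mu/(\mu+\lambda)$. In both cases the permitted gain error $c_0e^{-bT}$ is $\delta^{1+o(1)}$.

\emph{Upper bound for $\beta<1$.} Take $W(\omega)=|\omega/a|^{1/2}$. For small $\delta$, $\beta_{ij}$ stays below a constant less than $1$, so $|s/a|\,e^{W(\beta_{ij}\omega)}\lesssim e^{W(\omega)}$. Since $f=\mathcal O_i\Psi(0)$ on $(0,D_i)$, Lemma~\ref{lem:B} gives $\mathcal N_i(\Psi(0))\lesssim\mathcal E/G$. Choose the large $a$ for which $G$ equals a sufficiently large constant. Lemma~\ref{lem:DP} gives
\[
T\zeta^*\le2aT+\bar qT=2L+3\log L+O(1).
\]

\emph{Upper bound for $\beta\ge1$.} Fix $\beta'>\beta$, $t_0\in(0,D/2)$ and $\theta>1/\lambda+t_0$. Constants may now depend on these. Put
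\[
\ell=\sqrt{2\theta a\log\beta'},\qquad \upsilon(\omega)=\log\Big(1+\frac{|\omega|}{a^3}\Big),\qquad
W(\omega)=\frac1{\log\beta'}\int_0^{\upsilon(\omega)}(\ell-t)_+\,dt .
\]
Choose the large $a$ for which $G=a^6e^\ell$. Then $aT=L+\ell+O(\log L)$ and $a\sim L/T$.

Since $\log(1+x)\le\sqrt x$ and $\ell=O(\sqrt a)$, the weight satisfies \eqref{eq:W}. It equals $\theta a$ where $\upsilon\ge\ell$. For small $\delta$ we have $\upsilon(\beta_{ij}\omega)\le\upsilon(\omega)+\log\beta'$, so $W(\beta_{ij}\omega)-W(\omega)\le(\ell-\upsilon(\omega))_+$. Together with $|s/a|\le a^2e^{\upsilon(\omega)}$, this gives
\begin{equation}\label{eq:ratio}
\Big|\frac sa\Big|\,e^{W(\beta_{ij}\omega)-W(\omega)}\le a^2\Big(e^\ell+\frac{|\omega|}{a^3}\Big).
\end{equation}

Let $\phi\in C_c^\infty(D/2,D_i)$ with $\|\phi\|_W\le1$. Set $\vartheta=|\mathcal F\chi_0|^2\in[0,1]$, $\Omega=a^4e^\ell$ and $k=\lceil a^2\rceil$. Split $\phi=\phi_1+\phi_2$, where
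\[
\check\phi_2(s)=\big(1-\vartheta(\omega/\Omega)\big)^k\,\check\phi(s),\qquad s=-a+\ii\omega .
\]
This multiplier enlarges supports by at most $k/\Omega<D/2$, so $\phi_1,\phi_2\in C_c^\infty(0,\infty)$.

For the first part, $|\check\phi_1|\le k\,\vartheta(\omega/\Omega)|\check\phi|$ and $|\omega|\vartheta(\omega/\Omega)\lesssim\Omega$. By \eqref{eq:B} and \eqref{eq:ratio},
\[
\Big|\int f\phi_1\,dt\Big|\lesssim a^5e^\ell G^{-1}\mathcal E=\mathcal E/a .
\]
For the second part, where $\upsilon\le\ell$ we have $|\omega|/\Omega\le1/a$, so the multiplier is at most $2^{-k}\le e^{-\theta a}$. Elsewhere $W=\theta a$. Thus $\|e^{-at}\phi_2\|_{L^2}\le e^{-\theta a}$. By \eqref{eq:A} and $\delta^{-1}\le e^{aT}$,
\[
\Big|\int f\phi_2\,dt\Big|\lesssim e^{-a(\theta-t_0-1/\lambda)}\,\mathcal E .
\]
So $\mathcal N_i(\Psi(0))\le o(1)\,\mathcal E$ uniformly over frozen solutions, and Lemma~\ref{lem:DP} gives
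\[
T\zeta^*\le2L+2\ell+O(\log L)=2L+\sqrt{8(\theta/T)L\log\beta'}+o(\sqrt L).
\]
It remains to let $\beta'\downarrow\beta$, $t_0\downarrow0$ and $\theta\downarrow1/\lambda$.
\end{proof}

\section{An example}\label{sec:example}

The nominal plant simulated in \cite{LBW} has
\[
A=\begin{pmatrix}0&2\\-2&0\end{pmatrix},\qquad B=\binom21,\qquad \mu=1,
\]
and returning speeds $1$, $1.01$ and $0.98$. After reordering the components, (H1) holds, with $\lambda=0.98$, $Q_1=1$ and $\Sigma_1^{-+}=0.1$. These three entries do not jump in that example, so any two-way transition that changes $\mu$ gives (H2). Scale the deviations from the nominal values by $\delta$, and take a homogeneous chain with such a transition. Theorem~\ref{thm:main} gives
\[
T\zeta^*=2L+(0.2857\ldots+o(1))\sqrt L,\qquad T=99/49 .
\]
If the nominal $\mu$ is lowered to $0.95$, the second term becomes $3\log L$. These statements are asymptotic and give no estimate at the jump sizes simulated in \cite{LBW}.

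\section{Conclusions and open problems}\label{sec:conclusions}

Under (H1) and (H2), arbitrarily small Markov jumps impose a finite limit on the mean-square decay rate of \eqref{eq:plant}. Nominal backstepping reaches the leading term of this limit. Mode-dependent backstepping, on an enlarged ODE when $\mu>\lambda$, reaches the second term as well.

For $\mu=\lambda$ we have only placed $T\zeta^*-2L$ between $3\log L-O(1)$ and $o(\sqrt L)$. We have not shown that the enlargement is necessary when $\mu>\lambda$. Jumps that violate (H2), such as jumps of $Q$ alone, and space-dependent coefficients also remain open.

\appendix
\section{Verification of the kernel formulas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $I(x,t,\sigma)=gX+\int_0^xe^{-\kappa\xi}lv\,d\xi$, so that
\[
\rho=e^{\Sigma^{--}x/\mu}z+\oint e^{\sigma x/\mu}\frac I\Delta\,d\sigma .
\]
We have $l(\Sigma-\kappa\Lambda)=\sigma l$ and $gA=\sigma g-l^+\Lambda^+C$. Integration by parts and the boundary condition at $x=0$ give $I_t=\sigma I-\Delta y-e^{-\kappa x}l\Lambda v(x)$. Therefore
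\[
(\partial_t-\mu\partial_x)\Big(e^{\sigma x/\mu}\frac I\Delta\Big)=-e^{\sigma x/\mu}y-e^{(\sigma/\mu-\kappa)x}\,\frac{l^+(\Lambda^++\mu)}\Delta\,w(x).
\]
By \eqref{eq:exp}, the contour integral of the right side is $-e^{\Sigma^{--}x/\mu}\Sigma^{-+}w$. This cancels $(\partial_t-\mu\partial_x)(e^{\Sigma^{--}x/\mu}z)$. Also $\gamma(0)=0$, because $g=O(\sigma^{-2})$. This proves (a).

Part (b) follows by reading off the coefficient of $\sigma^{-1}$ in \eqref{eq:K} at $\xi=x$.

For (c), write
\[
e^{-\kappa\xi}\frac l\Delta=e^{-\sigma\xi/\mu}\Big(\mu^{-1}e^{\Sigma^{--}\xi/\mu}e_{n+1}^\top+\varphi(\sigma,\xi)\Big),
\]
where $\varphi$ is analytic for $|\sigma|\ge\sigma_0$ and vanishes at infinity. Integrated against $v$, the first term is the Laplace transform of $e^{\Sigma^{--}\tau}z(\mu\tau)$. The second term is the Laplace transform of
\[
\mathbf 1_{\{\mu\tau>\xi\}}\oint e^{\sigma(\tau-\xi/\mu)}\varphi(\sigma,\xi)\,d\sigma=\mathbf 1_{\{\mu\tau>\xi\}}K(\mu\tau,\xi).
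\]
In the same way, $g/\Delta$ is the Laplace transform of $\gamma(\mu\tau)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKG} M. Athans, R. Ku and S. B. Gershwin, The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty, \emph{IEEE Trans. Automat. Control} 22 (1977).

\bibitem{APK} J. Auriol, M. Pereira and B. Kulcs\'ar, Mean-square exponential stabilization of coupled hyperbolic systems with random parameters, \emph{IFAC-PapersOnLine} 56 (2023).

\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive and P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, \emph{J. Differential Equations} 271 (2021).

\bibitem{DBHK} F. Di Meglio, F. Bribiesca Argomedo, L. Hu and M. Krstic, Stabilization of coupled linear heterodirectional hyperbolic PDE--ODE systems, \emph{Automatica} 87 (2018).

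\bibitem{DVK} F. Di Meglio, R. Vazquez and M. Krstic, Stabilization of a system of $n+1$ coupled first-order hyperbolic linear PDEs with a single boundary input, \emph{IEEE Trans. Automat. Control} 58 (2013).

\bibitem{HLZ} C. Han, H. Li and H. Zhang, Optimal stabilization control for discrete-time Markov jump linear system with control input delay, arXiv:1902.06235.

\bibitem{HO} L. Hu and G. Olive, Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 96.

\bibitem{KS} M. Krstic and A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, \emph{Systems Control Lett.} 57 (2008).

\bibitem{LBW} K. Lyu, U. Biccari and J.-M. Wang, Robust stabilization of hyperbolic PDE-ODE systems via Neural Operator-approximated gain kernels, arXiv:2508.03242.

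\bibitem{Mor} F. R. Morgenthaler, Velocity modulation of electromagnetic waves, \emph{IRE Trans. Microwave Theory Tech.} 6 (1958).

\bibitem{VK} R. Vazquez and M. Krstic, Marcum $Q$-functions and explicit kernels for stabilization of $2\times2$ linear hyperbolic systems with constant coefficients, \emph{Systems Control Lett.} 68 (2014).

\bibitem{WR} F. Woittennek and J. Rudolph, Motion planning for a class of boundary controlled linear hyperbolic PDE's involving finite distributed delays, \emph{ESAIM Control Optim. Calc. Var.} 9 (2003).

\bibitem{ZAY} Y. Zhang, J. Auriol and H. Yu, Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs, arXiv:2412.09019.

\bibitem{ZCYL} Y. Zhang, Y. Cao, H. Yu and L. Liu, Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay, arXiv:2607.02081.

\end{thebibliography}

\end{document}
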